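# The Price of Gray Pixels in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAEs) are routinely trained on gray-level images with the cross-entropy loss. Such a VAE can be read as a model of randomly binarized images, although its encoder only sees gray ones. We ask how far the learned model can be from the binarized data in KL divergence, for finite datasets, arbitrarily powerful networks, and globally optimal training.

If the images have $d$ pixels, of which on average $g$ are gray (suitably counted), the error is at most $\frac g2\log\frac{ed}{2g}$. When $g$ is an integer and $d/g$ is an even integer, some dataset comes within $g$ nats of this bound. In particular, one gray pixel per image can make total collapse the only optimum. If each pixel is counted $r$ times in the loss, the worst-case error is $(\frac18+o(1))\,d/r^2$ as $r\to\infty$, uniformly over even $d$. These upper bounds allow arbitrary encoders, and hold for Gaussian encoders with an extra $O(\log 2dr)$ nats. The lower bounds hold in both settings.

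*Keywords:* variational autoencoders, binarization, posterior collapse, total correlation

## 1 Introduction

Doersch's tutorial [1] describes two shortcuts for training a VAE [2] with Bernoulli outputs. The first, in its Section 4.1, is to apply the cross-entropy loss to gray pixels. The tutorial explains this by imagining that each pixel is replaced by a coin flip whose bias is its intensity. The decoder is scored on the coin flips, while the encoder is shown only their biases. The second shortcut, in its Section 2.4.3, is to replicate the pixels, which gives reconstruction more weight in the loss.

What do these shortcuts do to the distribution that is learned? If the encoder saw the coin flips, an unrestricted VAE would learn their distribution exactly. With the first shortcut this fails, however large the networks are. There are two natural hopes: that the damage is small when the images are nearly black and white, and that replication repairs it. We find the worst-case rate for each, including its leading constant.

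The first shortcut is known to be flawed. Loaiza-Ganem and Cunningham [3] point out that cross entropy is not a normalized likelihood for gray pixels, and that training on gray images differs from training on their binarizations. They also refer to Shu's interpretation of the loss as a looser bound [4]. Their remedy is a new likelihood on $[0,1]$, whereas we keep the binarized reading and quantify its error. Theoretical work on VAE approximation error [7, 8] concerns restrictions on the *form* of the encoder. Our error comes from its *input*. Replication gives a $\beta$-VAE [5], usually studied through rate and distortion [6]. We know of no earlier sharp bound on the error of its samples.

### 1.1 Preliminaries: Random Binarization

A *dataset* is a random image $X$ taking finitely many values in $[0,1]^d$. Its *binarization* $Y$ has pixels $Y_i\sim\mathrm{Bernoulli}(X_i)$, independent given $X$. We write $P_{gt}$ for the law of $Y$, and $Y'$ for a second binarization of the same $X$. A *code* is a random variable generated from $X$ independently of $Y$.

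Logarithms are natural, $h$ is the binary entropy, $\mathcal D$ is KL divergence, and $\mathrm{kl}(p\|q)$ is the divergence between two coins. Put
$$k(x,q)=\sum_i\mathrm{kl}(x_i\|q_i),\qquad \mathrm{TC}(Y)=\sum_iH(Y_i)-H(Y).$$
The *total correlation* $\mathrm{TC}(Y)$ is the divergence from $P_{gt}$ to the product of its marginals.

A VAE consists of a prior $P(z)$, an encoder $Q(z|X)$, and a measurable decoder $f(z)\in[0,1]^d$. Until Section 2.4, all three are unrestricted. To generate a sample, we draw $z$ from the prior and binarize $f(z)$. Call the law of this sample $P$. The quantity we study is
$$\mathrm{Err}=\mathcal D[P_{gt}\|P].$$

## 2 Variational Autoencoders on Gray Pixels

### 2.1 Rewriting the objective

Counting each pixel $r$ times is equivalent to weighting the KL term by $\beta=1/r$. The training loss is then the constant $H(Y|X)$ plus
$$J_\beta=\beta\,E\,\mathcal D[Q(z|X)\|P(z)]+E\,k(X,f(Z)),\qquad Z\sim Q(z|X).$$
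Let $J^*_\beta$ be its infimum. A VAE is *$\varepsilon$-optimal* if $J_\beta\le J^*_\beta+\varepsilon$, and *optimal* if this holds with $\varepsilon=0$.

Let $\nu$ be the law of $X$, with mean $m=m(\nu)$, and put $\Delta(\nu)=E_\nu k(X,m)$. Write $\nu_Z$ for the law of $X$ given $Z$, and $Q(z)$ for the law of $Z$. The usual decompositions of the two terms give
$$J_\beta=\beta I(X;Z)+E\Delta(\nu_Z)+\beta a+b,\tag{1}$$
where $a=\mathcal D[Q(z)\|P(z)]$ and $b=E\,k(m(\nu_Z),f(Z))$. For any code, we can make $a=b=0$ by choosing the prior and decoder.

Next, compare the joint law of $(Z,Y)$ with the model's joint law. Discarding $Z$ can only reduce their divergence, so
$$\mathrm{Err}\le a+b+\mathrm{TC}(Y|Z).\tag{2}$$
Here $\mathrm{TC}(Y|Z)$ is the average total correlation under $\nu_Z$.

When $\beta=1$, we can combine (1) and (2). Use $E\Delta(\nu_Z)=\mathrm{TC}(Y|Z)+I(X;Y|Z)$ and the chain rule to get
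$$\text{loss}-H(Y)=J_1-I(X;Y)=a+b+\mathrm{TC}(Y|Z)+I(X;Z|Y)\ \ge\ \mathrm{Err}.\tag{3}$$
Thus the loss is still a valid bound on the negative log-likelihood of $Y$. The term $I(X;Z|Y)$ charges the encoder for describing gray levels that the coin flips do not reveal.

### 2.2 Recognizing an optimum

The simplest VAE is *collapsed*: $Z$ is independent of $X$, and $f(z)=m$ almost surely under the prior. It has $J_\beta=\Delta(\nu)$ and $\mathrm{Err}=\mathrm{TC}(Y)$. Define
$$c_\beta(\nu)=\Delta(\nu)-J^*_\beta(\nu)\ge0,$$
and call $\nu$ *$\beta$-stable* if $c_\beta(\nu)=0$, so that collapse is optimal. The following test is a form of the classical optimality condition of rate–distortion theory [9].

**Lemma 1.** *Stability is equivalent to each of the conditions*
$$\sum_iI(Y_i;V)\le\beta I(X;V)\quad\text{for every code }V,\tag{4}$$
$$k(m(\nu'),m)\le\beta\,\mathcal D[\nu'\|\nu]\quad\text{for every }\nu'\ll\nu.\tag{5}$$
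*Call $\nu$ strictly stable if, in addition, (5) is strict whenever $m(\nu')\ne m$. For such a dataset, every optimal VAE is collapsed. Independent products of strictly stable datasets are strictly stable.*

*Proof.* We have
$$\Delta(\nu)-E\Delta(\nu_V)=E\,k(m(\nu_V),m)=\sum_iI(Y_i;V).$$
By (1), stability is therefore equivalent to (4). Averaging (5) over $\nu'=\nu_V$ gives (4).

Conversely, take a two-valued code whose posterior is $\nu'$ with small probability $t$, and $(\nu-t\nu')/(1-t)$ otherwise. The second posterior has divergence $O(t^2)$ from $\nu$. Dividing (4) by $t$ and letting $t\to0$ gives (5).

Under strict stability, an optimal VAE must have $a=b=0$ and $m(\nu_Z)=m$ almost surely. Then (1) forces $I(X;Z)=0$. For products, $k$ is additive, while divergence from a product is at least the sum of the marginal divergences. ∎

Stable datasets may look like a special case, but they control the error on every dataset.

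**Lemma 2.** *Suppose that $\mathrm{TC}(Y)\le w(\gamma)$ for every $\gamma$-stable dataset with $d$ pixels. Let $0<\beta\le1$. On any dataset with $d$ pixels, optimal VAEs have $\mathrm{Err}\le w(\beta)$, and $\varepsilon$-optimal VAEs have*
$$\mathrm{Err}\le w(\beta+\beta^2)+2\varepsilon/\beta.$$

*Proof.* We use the convex-envelope method of Witsenhausen and Wyner [10]. The first two terms of (1) equal
$$\beta H(\nu)+E[\Delta(\nu_Z)-\beta H(\nu_Z)].$$
Any random posterior with mean $\nu$ arises from a code. Hence $J^*_\beta-\beta H$ is the lower convex envelope of the continuous function $\Delta-\beta H$ on a finite-dimensional simplex. By Carathéodory's theorem, an optimal code with finitely many values exists. By Jensen's inequality for the envelope, every $\varepsilon$-optimal VAE satisfies
$$\beta a+b+E\,c_\beta(\nu_Z)\le\varepsilon.\tag{6}$$
If $\varepsilon=0$, almost every $\nu_Z$ is stable, and (2) gives the first claim.

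For the second, put $\gamma=\beta+\beta^2$. Take any dataset $\mu$, and a code $V$ that is optimal for $\mu$ at weight $\gamma$. Its posteriors are $\gamma$-stable by (6). Its gain $G=\sum_iI(Y_i;V)$ satisfies
$$\gamma I(X;V)\le G\le\beta I(X;V)+c_\beta(\mu).$$
Thus $G\le(1+1/\beta)c_\beta(\mu)$. Under $\mu$, it follows that
$$\mathrm{TC}(Y)=\mathrm{TC}(Y|V)+G-I(Y;V)\le w(\gamma)+(2/\beta)\,c_\beta(\mu).$$
Apply this to $\mu=\nu_Z$, and use (2) and (6). ∎

### 2.3 Measuring the learned model

#### 2.3.1 The error from a few gray pixels

Define the average number of gray pixels by
$$g=4\sum_iE[X_i(1-X_i)].$$
A pixel of intensity $\frac12$ counts as one, and a black or white pixel counts as zero. One might expect an error of order $g$. In the worst case there is an extra logarithm.

**Theorem 1.** *Let $\beta=1$.*

*(a) For every dataset with $g>0$, the optimal loss exceeds $H(Y)$ by at most $\frac g2\log\frac{ed}{2g}$. Every $\varepsilon$-optimal VAE has*
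$$\mathrm{Err}\le\frac g2\log\frac{ed}{2g}+\varepsilon.$$

*(b) Suppose $g$ is a positive integer and $d/g$ is an even integer. There is a dataset whose images have exactly $g$ pixels equal to $\frac12$, and all others black or white, on which every optimal VAE is collapsed and has*
$$\mathrm{Err}=\text{loss}-H(Y)\ge\frac g2\log\frac{\pi d}{16g}.$$

The two bounds differ by $\frac g2\log(8e/\pi)<g$, which is less than one nat per gray pixel.

*Proof of (a).* Let the encoder flip its own coins, so that $Z=Y'$. (Fresh observations are a familiar choice of code; compare [11].) Then $I(X;Z)=I(X;Y)$, and (1) gives
$$J_1^*-I(X;Y)\le\sum_i\big[H(Y_i|Y'_i)-E\,h(X_i)\big].$$
The bits $Y_i$ and $Y_i'$ disagree with probability $2E[X_i(1-X_i)]$. By Fano's inequality and concavity, the first terms sum to at most
$$d\,h\Big(\frac g{2d}\Big)\le\frac g2\log\frac{2ed}g.$$
For the second terms, note that
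$$\log2-h\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le u^2\log 2.$$
So $h(x)\ge4x(1-x)\log2$, and $\sum_iE\,h(X_i)\ge g\log2$. Subtract, and apply (3). ∎

Part (b) is the example in Section 3.1.

#### 2.3.2 The error after replicating pixels

What happens as $\beta=1/r$ decreases? At an optimum the error is at most the reconstruction term, by convexity, and that term is at most $\beta d$ (Appendix B, Step 1). This suggests that we need $r\gg d$. In fact, most of the reconstruction term does not appear in the error.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for $0<\beta\le1$.*

*(a) On every dataset, optimal VAEs have $\mathrm{Err}\le\beta^2d$, and $\varepsilon$-optimal VAEs have*
$$\mathrm{Err}\le\Big(\frac18+C\beta^{1/13}\Big)\beta^2d+\frac{2\varepsilon}\beta.$$

*(b) For every even $d$, there is a dataset on which every optimal VAE has*
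$$\mathrm{Err}\ge\frac{\beta^2d}{8(1+\beta)^2}.$$

So for even $d$, the worst-case error of an optimal VAE lies between $d/(8(r+1)^2)$ and $d/r^2$. It tends to zero exactly when $r/\sqrt d\to\infty$, and its leading constant for large $r$ is $\frac18$.

Part (b) is the example in Section 3.2. Part (a) follows from Lemma 2 and the next inequality, which is proved in Appendix B.

**Proposition 1.** *There is a universal constant $C_0$ such that, for $0<\beta\le2$, every $\beta$-stable dataset satisfies*
$$\mathrm{TC}(Y)\le\min\Big\{1,\ \frac18+C_0\beta^{1/13}\Big\}\,\beta^2d.$$

Here is the intuition for the constant. Let $\rho_i=\mathrm{Var}(X_i)/\mathrm{Var}(Y_i)$. Stability gives pixel $i$ a budget of about $\beta\rho_i/2$ for correlations. Of this, $\rho_i^2/2$ is spent on the pixel's correlation with itself, which the decoder handles correctly. What remains is $\rho_i(\beta-\rho_i)/2\le\beta^2/8$. The proof must also control interactions among many pixels at once, and pixels that are almost always black or almost always white.

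### 2.4 Returning to Gaussian encoders

A *Gaussian VAE* has prior $\mathcal N(0,I)$ in some fixed dimension, at least one, and a Gaussian encoder with diagonal or full covariance. Its decoder is still arbitrary.

**Lemma 3.** *Let $T=2(1+d/\beta)$. For every dataset, some Gaussian VAE has $J_\beta\le J_\beta^*+\beta(2\log T+5)$.*

The proof, in Appendix C, applies a coding theorem of Li and El Gamal [12]. It follows that Theorem 1(a) and the second bound of Theorem 2(a) hold when optimality is measured among Gaussian VAEs. We only need to add $2\log T+5$ and $4\log T+10$, respectively. The lower bounds hold without change, since the collapsed VAE can itself be taken to be Gaussian.

These results concern global optima and worst-case datasets. They do not estimate the error on MNIST or describe gradient descent. The exact worst case at fixed $\beta$ also remains open: for $\beta=1$ and even $d$, our bounds place it between $d/32$ and $d/4$.

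## 3 Examples

### 3.1 Balanced images with one gray pixel

Let $n$ be even. Choose one of $n$ positions uniformly and give it intensity $\frac12$. Fill the other positions with a uniformly chosen string from $\mathcal B$, the set of binary strings of length $n-1$ with $n/2-1$ or $n/2$ ones. The mean image is uniformly gray.

Appendix A proves that this dataset is strictly $1$-stable. So although every image is binary except for one pixel, every optimal VAE outputs the uniformly gray image, and its samples are fair coin flips.

How wrong is that? The number of ones in $Y$ is $n/2-1$, $n/2$ or $n/2+1$, with probabilities $\frac14,\frac12,\frac14$. Hence $H(Y)\le\frac32\log2+\log\binom n{n/2}$. Since $\binom n{n/2}\le2^n\sqrt{2/(\pi n)}$,
$$\mathrm{TC}(Y)=n\log2-H(Y)\ge\frac12\log\frac{\pi n}{16}.$$
Taking $g$ independent blocks of size $n=d/g$ proves Theorem 1(b), by Lemma 1 and (3).

The failure is visible in the samples. With one block, a generated image lies in the support of $P_{gt}$ with probability at most $3\sqrt{2/(\pi n)}$. At $28\times28$ pixels, more than 91% of the samples are impossible under the data distribution.

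### 3.2 Two faint pixels

Let $X$ equal $(\alpha,0)$ or $(0,\alpha)$ with equal probability, where $\alpha=\beta/(1+\beta)$. If $\nu'$ gives the first image probability $u$, the slack in (5) is
$$\phi(u)=\beta\,\mathrm{kl}(u\|\tfrac12)-\mathrm{kl}(\alpha u\|\tfrac\alpha2)-\mathrm{kl}(\alpha(1-u)\|\tfrac\alpha2).$$
We have $\phi(\frac12)=\phi'(\frac12)=0$. For $0<u<1$,
$$\phi''(u)=\frac\beta u+\frac\beta{1-u}-\frac{\alpha}{u(1-\alpha u)}-\frac{\alpha}{(1-u)(1-\alpha(1-u))}>0,$$
because $\alpha/(1-\alpha)=\beta$. So the dataset is strictly $\beta$-stable.

The collapsed model lights both pixels with probability $\alpha^2/4$, which the data never do. Its error is therefore at least $-\log(1-\alpha^2/4)\ge\alpha^2/4$. Taking $d/2$ independent pairs proves Theorem 2(b).

## A Proof that one gray pixel can force collapse

Let $\nu$ be the dataset of Section 3.1, and let $\nu'\ll\nu$ have mean $q\ne m$. With the convention $0^0=1$, define
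$$F(x)=\prod_j(2q_j)^{x_j}(2-2q_j)^{1-x_j}.$$
Then $E_{\nu'}\log F=k(q,m)$. Gibbs' inequality gives
$$k(q,m)\le\mathcal D[\nu'\|\nu]+\log E_\nu F,$$
so it suffices to show that $E_\nu F<1$.

Put $a_j=2\sqrt{q_j(1-q_j)}\le1$. Let $p_i$ be the probability that independent $\mathrm{Bernoulli}(q_j)$ bits, for $j\ne i$, form a string in $\mathcal B$. Let $p_0$ be this probability for fair bits. Conditioning on the gray position gives
$$E_\nu F=\frac1n\sum_i\frac{a_ip_i}{p_0}.\tag{7}$$

We bound $p_i$ by Fourier inversion, a standard approach for sums of independent bits (compare [13]). The number of ones minus the number of zeros is an odd integer $S$, and
$$\mathbf 1\{|S|=1\}=\frac4\pi\int_0^{\pi/2}\cos(Su)\cos u\,du.$$
The characteristic function of $S$ has modulus $\prod_{j\ne i}(1-a_j^2\sin^2u)^{1/2}$. Substitute $x=\sin u$, and put $\theta_j(x)=\arcsin(a_jx)$. Then
$$p_i\le\frac4\pi\int_0^1\prod_{j\ne i}\cos\theta_j(x)\,dx,\qquad p_0=\frac4\pi\int_0^{\pi/2}\cos^nu\,du.$$

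Now observe that $a_i=\theta_i'\cos\theta_i$. Writing $\bar\theta=\frac1n\sum_j\theta_j$, we get
$$\frac1n\sum_ia_i\prod_{j\ne i}\cos\theta_j=\bar\theta'\prod_j\cos\theta_j\le\bar\theta'\cos^n\bar\theta,$$
where the inequality uses concavity of $\log\cos$. Substituting into (7),
$$E_\nu F\le\frac{\int_0^{\bar\theta(1)}\cos^nu\,du}{\int_0^{\pi/2}\cos^nu\,du}.$$
Since $q\ne m$, some $a_j<1$. Hence $\bar\theta(1)<\pi/2$, and the ratio is less than one. ∎

## B Proof that stable datasets have total correlation at most $(\frac18+o(1))\beta^2d$

Let $\nu$ be $\beta$-stable. We discard pixels with $m_i\in\{0,1\}$, which are constant. Write
$$s_i=m_i(1-m_i),\qquad\Delta_i=I(X_i;Y_i)=E\,\mathrm{kl}(X_i\|m_i),\qquad\Delta_A=\sum_{i\in A}\Delta_i.$$
Below, $C$ denotes universal constants.

**Step 1: single pixels.** Let $\Lambda_i(t)=\log Ee^{t(Y_i-m_i)}$. Gibbs' inequality and the exponential series give, for all $t$ and $p$,
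$$t(p-m_i)-\mathrm{kl}(p\|m_i)\le\Lambda_i(t)\le s_i(e^{|t|}-1-|t|).\tag{8}$$
Apply (5) to $\nu'\propto\nu\,e^{t(X_i-m_i)/\beta}$, whose $i$th mean we call $m'_i$. Keeping only pixel $i$,
$$\log Ee^{t(X_i-m_i)/\beta}=\frac{t(m_i'-m_i)}\beta-\mathcal D[\nu'\|\nu]\le\frac{\Lambda_i(t)}\beta.\tag{9}$$
Comparing second-order terms at $t=0$ gives $\mathrm{Var}(X_i)\le\beta s_i$. Since KL divergence is at most $\chi^2$ divergence,
$$\Delta_i\le\beta.\tag{10}$$
In particular, the reconstruction term of an optimal VAE on any dataset is at most $\beta d$, because its posteriors are stable by (6).

We need a better bound when $s_i$ is small. Suppose $m_i\le\frac12$; the other case is symmetric. Jensen's inequality and the variance bound give
$$E\Big[X_i\log\frac{X_i}{m_i}\Big]\le m_i\log\frac{EX_i^2}{m_i^2}\le m_i\log\Big(1+\frac\beta{m_i}\Big)\le\sqrt{\beta m_i}.$$
The other term of $\Delta_i$ is at most $\mathrm{Var}(X_i)/(1-m_i)\le\beta m_i$. As $m_i\le2s_i$, we conclude that for $\beta,\delta\le1$,
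$$s_i<\delta\beta\quad\Longrightarrow\quad\Delta_i\le4\beta\sqrt\delta.\tag{11}$$

**Step 2: a first bound.** For every set $A$ of pixels and every code $V$,
$$\mathrm{TC}(Y_A)+I(Y_A;V)\le\beta\big(I(X;V)+\Delta_A\big).\tag{12}$$
The proof conditions on fresh observations, as in the pinning method [14]. By the chain rule, the left side equals
$$\sum_{i\in A}I\big(Y_i;\,V,(Y_j)_{j\in A,\,j<i}\big).$$
Replacing those $Y_j$ by fresh copies $Y'_j$ does not change any term. So the sum is at most $\sum_{i\in A}I(Y_i;V,Y'_A)$. By (4), this is at most $\beta I(X;V,Y_A')$. Finally, $I(X;Y'_A|V)\le\Delta_A$, which proves (12).

Taking $V$ constant and using (10) gives $\mathrm{TC}(Y)\le\beta^2d$. By enlarging $C_0$, we may assume from now on that $\beta\le\frac14$.

**Step 3: removing nearly constant pixels.** Set $\delta=\beta^{4/13}$, so that $2\beta\le\delta\le1$. Let $A=\{i:s_i\ge\delta\beta\}$, and let $B$ be its complement. We have
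$$\mathrm{TC}(Y)=\mathrm{TC}(Y_A)+\mathrm{TC}(Y_B)+I(Y_A;Y_B),$$
and (12) gives $\mathrm{TC}(Y_B)\le\beta\Delta_B$.

To bound the cross term, we amplify it. Let $Y_B^1,\dots,Y_B^n$ be fresh binarizations of the pixels in $B$, and let $V_j$ consist of the first $j$. Then $I(X;V_j)\le j\Delta_B$. The chain rule gives
$$I(Y_A;V_n)\ge\sum_{j=1}^n\big[I(Y_A;Y_B^j)-I(Y_B^j;V_{j-1})\big].$$
Each $I(Y_A;Y_B^j)$ equals $I(Y_A;Y_B)$, since $A$ and $B$ are disjoint. By (12),
$$I(Y_B^j;V_{j-1})\le\beta n\Delta_B,\qquad I(Y_A;V_n)\le\beta(n\Delta_B+\Delta_A).$$
Therefore $I(Y_A;Y_B)\le\beta\Delta_A/n+\beta(n+1)\Delta_B$. Choose $n=\lceil\delta^{-1/4}\rceil$, and use (10) and (11):
$$\mathrm{TC}(Y)\le\mathrm{TC}(Y_A)+C\delta^{1/4}\beta^2d.\tag{13}$$

**Step 4: a second image.** Given $Y_A$, draw $X^*$ from the posterior of $X$, independently of $X$. Then $X$ and $X^*$ are conditionally i.i.d., and each has law $\nu$. This is the usual replica construction [15]. Put
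$$\xi_i=\frac{X_i-m_i}{\sqrt{s_i}},\qquad\xi_i^*=\frac{X^*_i-m_i}{\sqrt{s_i}}.$$
Let $p(y|x)$ be the law of $Y_A$ given $X=x$. Let $p(y)$ be its marginal, and $\pi(y)$ the product of its one-pixel marginals. The kernel from the second-moment method [16] is
$$K(X,X^*)=\sum_y\frac{p(y|X)\,p(y|X^*)}{\pi(y)}=\prod_{i\in A}(1+\xi_i\xi_i^*),$$
and it is positive almost surely.

The joint law of $(X,X^*,Y_A)$ is $\nu(x)\nu(x^*)p(y|x)p(y|x^*)/p(y)$. Compare the resulting conditional law of $Y_A$ given $(X,X^*)$ with the probability distribution
$$\frac{p(y|X)\,p(y|X^*)}{\pi(y)\,K(X,X^*)}.$$
Their expected divergence is $E\log K-I(X;X^*)-\mathrm{TC}(Y_A)$. It is nonnegative, so
$$\mathrm{TC}(Y_A)\le\sum_{i\in A}E\log(1+\xi_i\xi_i^*)-I(X;X^*).\tag{14}$$

Stability supplies a lower bound on the last term. Apply (5) to the law of $X$ given $X^*$, and then (8) with $t_i=\beta\xi_i^*/\sqrt{s_i}$:
$$I(X;X^*)\ge\frac1\beta\sum_{i\in A}E\,\mathrm{kl}\big(E[X_i|X^*]\,\|\,m_i\big)\ge\sum_{i\in A}E\Big[\xi_i\xi_i^*-\frac{\Lambda_i(t_i)}\beta\Big].$$
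Insert this in (14), and use $\log(1+u)\le u-u^2/2+u^3/3$, valid for $u>-1$. The linear terms cancel, leaving
$$\mathrm{TC}(Y_A)\le\sum_{i\in A}E\Big[\frac{\Lambda_i(t_i)}\beta-\frac{(\xi_i\xi_i^*)^2}2+\frac{|\xi_i\xi_i^*|^3}3\Big].\tag{15}$$

**Step 5: estimating each term.** Fix $i\in A$ and drop the subscript. Put $\rho=E\xi^2$ and $\eta=\xi/\sqrt\beta$. Use (9) at $t=\pm\sqrt{\delta\beta/s}$. Here $|t|\le1$, so (8) gives $\Lambda(t)\le st^2$. Hence
$$Ee^{\sqrt\delta|\eta|}\le2e.\tag{16}$$
By Cauchy–Schwarz and (16),
$$E|\xi\xi^*|^3\le E\xi^6\le C\beta^3\delta^{-3}.$$
Conditional independence gives the lower bound
$$E(\xi\xi^*)^2=E\big[(E[\xi^2|Y_A])^2\big]\ge\rho^2.$$

For the remaining term, $t_i$ has the law of $\beta^{3/2}\eta/\sqrt s$. The absolute value of this variable is at most $\beta|\eta|/\sqrt\delta\le\sqrt\delta|\eta|/2$. Also, (8) implies $\Lambda(t)\le s(t^2/2+|t|^3e^{|t|}/6)$. Using (16) again,
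$$\frac{E\Lambda(t_i)}\beta\le\frac{\beta\rho}2+\frac{\beta^3}{6\sqrt\delta}\,E\big[|\eta|^3e^{\sqrt\delta|\eta|/2}\big]\le\frac{\beta\rho}2+C\beta^3\delta^{-2}.$$

Each term of (15) is therefore at most
$$\frac{\rho(\beta-\rho)}2+C\beta^3\delta^{-3}\le\frac{\beta^2}8+C\beta^3\delta^{-3}.$$
Combine this with (13). Since $\beta\delta^{-3}=\delta^{1/4}=\beta^{1/13}$, Proposition 1 follows. ∎

## C Proof that Gaussian encoders lose only a logarithm

We use the strong functional representation lemma [12, Theorem 1 and equation (1)]. For finite-valued $X$ and $Z$, it provides a variable $U$ independent of $X$ and a representation $Z=\varphi(X,U)$ such that, in nats,
$$H(Z|U)\le I(X;Z)+\log\big(1+I(X;Z)/\log2\big)+4\log2.$$

Apply it to an optimal finite code, with optimal decoder $f$. We have $\beta I(X;Z)\le J_\beta^*\le d\log2$. Averaging over $U$, we find a value $u$ for which the index $N=\varphi(X,u)$ satisfies
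$$\beta H(N)+E\,k(X,f(N))\le J_\beta^*+\beta\big(\log(T/2)+4\log2\big).$$

Let $p_j>0$ be the probabilities of the values of $N$. Tile $[-1,1]$ by intervals of lengths $2p_j$, with centers $c_j$. Put $\tau=2\sqrt{\log T}\ge1$, and encode an image with index $j$ as $\mathcal N(c_j,p_j^2/\tau^2)$. Since $|c_j|+p_j\le1$, this Gaussian has divergence at most $\log(\tau/p_j)$ from $\mathcal N(0,1)$.

On the $j$th interval, let the decoder output $(1-2/T)f(j)+1/T$ in each pixel. Outside $[-1,1]$, let it output $\frac12$. There are two cases.

- If $z$ lands in the intended interval, the reconstruction term increases by at most $-d\log(1-2/T)=d\log(1+\beta/d)\le\beta$.
- Otherwise, the reconstruction term is at most $d\log T$. This has probability at most $e^{-\tau^2/2}=T^{-2}$, so it contributes at most $d/T\le\beta/2$.

In total,
$$J_\beta-J^*_\beta\le\beta\big(\log(T/2)+4\log2+\log\tau+\tfrac32\big)\le\beta(2\log T+5).$$
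Any further latent coordinates can be drawn from the prior and ignored. ∎

## References

1. C. Doersch. Tutorial on variational autoencoders. arXiv:1606.05908, 2016.
2. D. P. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
3. G. Loaiza-Ganem and J. P. Cunningham. The continuous Bernoulli: fixing a pervasive error in variational autoencoders. *NeurIPS*, 2019.
4. R. Shu. Blog post, ruishu.io/2018/03/19/bernoulli-vae, 2018, as cited in [3].
5. I. Higgins et al. β-VAE: learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.
6. A. Alemi et al. Fixing a broken ELBO. *ICML*, 2018.
7. B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
8. A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
9. R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
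10. H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
11. H. J. Jeon, Y. Zhu, and B. Van Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.
12. C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
13. L. Mattner and B. Roos. A shorter proof of Kanter's Bessel function concentration bound. *Probab. Theory Related Fields*, 2007.
14. A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
15. L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Advances in Physics*, 2016.
16. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
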